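# Fixed Order Scheduling with Deadlines on Faster Machines: Speed Two Is the Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs with processing times and deadlines are to be assigned to identical machines, each of which serves its jobs in one prescribed order. We ask how much faster the machines must be for an efficient algorithm to use no more of them than the unit-speed optimum. For every order, first-fit achieves this at speed 2. Unless P = NP, no polynomial-time algorithm achieves it at any constant speed below 2. More generally, the threshold is exactly $1+1/k$ if every processing time is at most a $1/k$ fraction of its deadline, for a fixed integer $k\ge1$. The hard instances have deadlines that differ by exponential factors. When these factors are quasi-polynomially bounded, we achieve any constant speed above 1 in quasi-polynomial time.

## 1. Introduction

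An operator whose machines miss deadlines can either add machines or make them faster. For jobs with a common deadline, a little speed goes a long way. Minimizing the number of machines is then the bin packing problem, and the dual approximation scheme of Hochbaum and Shmoys [5] matches the optimal number of machines at speed $1+\varepsilon$. With individual deadlines, finding the least sufficient speed amounts to minimizing the maximum weighted completion time. If each machine may sequence its jobs freely, this problem has a randomized approximation scheme [12]. Speed augmentation is also a standard way of evaluating online algorithms [6, 10], and Megow and Zondervan [9] recently showed that speed 2 compensates for the absence of migration in preemptive scheduling.

Machines cannot always choose their sequence. In first-come first-served queues, or under static priorities, all machines obey one global order and only the assignment can be chosen. Bosman et al. [4] gave a constant-factor approximation for total weighted completion time in this model. Berger, Rouhani and Schröder [3] introduced the version with deadlines, $P|r_j=r,p_j,d_j,\pi^*|m$, and theirs is the work closest to ours. They proved that first-fit is optimal for unit processing times and is a 2-approximation for three kinds of monotone orders. For arbitrary orders they obtained an $O(\log n)$-approximation. All their machines have unit speed.

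In this paper, we ask which speed removes the need for additional machines under a fixed order. To our knowledge, this question has not been studied. Assuming P ≠ NP, the answer for polynomial-time algorithms is exactly 2, and first-fit attains it. If $p_j\le d_j/k$ for all jobs and a fixed integer $k$, the answer is $1+1/k$, again attained by first-fit. Hence a fixed order rules out a dual approximation scheme, even for small jobs. It also follows that the best polynomial-time ratio for maximum weighted completion time under a fixed order is exactly 2.

The upper bound has a short proof, which also gives the unit-job theorem of [3]. The main work lies in the lower bound. We use the position of a job in the order and the magnitude of its processing time as two coordinates of a plane, and simulate a planar Boolean formula in this plane. The simulation remains correct at a speed arbitrarily close to the threshold. It needs exponentially large numbers, encoded in binary, and we show that quasi-polynomially bounded numbers could not give such a result unless NP has quasi-polynomial-time algorithms.

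Section 2 fixes the notation. Section 3 analyzes first-fit, proves the matching lower bound, and then treats additional machines and deadlines of limited range. Section 4 lists open questions.

## 2. Preliminaries

An instance $I$ is a sequence of jobs $J=\{1,\ldots,n\}$, numbered according to the fixed order. Job $j$ is a pair $(p_j,d_j)$ of positive rationals with $p_j\le d_j$, its processing time (or *size*) and its deadline. Multiplying all numbers by a common factor changes nothing, so they can always be made integral.

A schedule $\tau$ assigns the jobs to machines. The *load* of a machine is the total size of the jobs assigned to it so far. At unit speed, job $j$ completes at time
$$C_j=\sum_{h\le j:\ \tau(h)=\tau(j)}p_h .$$
The schedule is *$s$-feasible* if $C_j\le s\,d_j$ for all $j$, that is, if machines of speed $s$ meet all deadlines. Deleting jobs preserves $s$-feasibility. For $s\ge1$, let $OPT_s(I)$ be the least number of machines in an $s$-feasible schedule, and let $OPT(I)=OPT_1(I)$.

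*First-fit at speed $s$* takes the jobs in the fixed order and puts job $j$ on the machine of lowest index whose load $L$ satisfies $L+p_j\le s\,d_j$. We write $FF_s(I)$ for the number of machines it uses. The algorithm is online and does not need to know $OPT(I)$.

For an integer $k\ge1$, an instance is *$k$-small* if $p_j\le d_j/k$ for all $j$. Every instance is 1-small. Finally, job $h$ *blocks* job $j$ if $h<j$ and $p_h\ge 2d_j$. Two such jobs never share a machine in an $s$-feasible schedule with $s\le2$.

## 3. Analysis of Speed Factors

We first show that speed $1+1/k$ suffices for first-fit on $k$-small instances, and then that every smaller constant speed is NP-hard to achieve.

### 3.1. First-Fit for an Arbitrary Order

**Lemma 1.** *Suppose that a schedule $\tau$ has the following property: whenever a job $j$ is assigned, every machine $q<\tau(j)$ already has load at least $d_j$. Then $\tau$ uses at most $OPT(I)$ machines.*

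*Proof.* Let $X_q(j)$ be the total size of the jobs among $1,\ldots,j$ that $\tau$ puts on machines $1,\ldots,q$. Let $W_q(j)$ be the largest total size of a subset of $\{1,\ldots,j\}$ that has a 1-feasible schedule on $q$ machines. We prove $W_q(j)\le X_q(j)$ for all $q$ by induction on $j$.

**Base Case:** Both sides are zero if $j=0$ or $q=0$.

**Induction Step:** Let $j,q\ge1$, and assume the inequality for $j-1$ and all numbers of machines.

***Case (I):*** $\tau(j)\le q$. Then
$$W_q(j)\le W_q(j-1)+p_j\le X_q(j-1)+p_j=X_q(j).$$

***Case (II):*** $\tau(j)>q$. Take a schedule attaining $W_q(j)$. If it omits $j$, then $W_q(j)=W_q(j-1)\le X_q(j)$. Otherwise $j$ is the last job on its machine, so this machine has load at most $d_j$. In $\tau$, machine $q$ already has load at least $d_j$. Therefore
$$W_q(j)\le W_{q-1}(j-1)+d_j\le X_{q-1}(j-1)+d_j\le X_q(j).$$

This completes the induction. For $q=OPT(I)$, the value $W_q(n)$ is the total size of all jobs. Hence $\tau$ puts all jobs on the first $q$ machines. ∎

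**Theorem 1.** *If $p_j\le\rho\,d_j$ for all jobs and $s\ge1+\rho$, then $FF_s(I)\le OPT(I)$. In particular, $FF_2(I)\le OPT(I)$ for every instance.*

*Proof.* A machine that rejects job $j$ has load greater than $s\,d_j-p_j\ge d_j$, so Lemma 1 applies. ∎

With unit sizes and integer deadlines, a machine that rejects $j$ at speed 1 has load at least $d_j$. Thus Lemma 1 also gives a new proof of [3, Theorem 1].

The next example shows that first-fit needs speed 2, as does every deterministic online algorithm, even one that knows the optimum. With a common deadline and a known optimum, by contrast, speed $13/8$ suffices online [1].

**Example 1.** Let $m\ge2$ and $1\le s<2m/(m+1)$. Begin with $m$ jobs $(1,m)$, and continue in one of two ways.

- Append $m$ jobs $(m,m+1)$. At speed $s$ these need distinct machines, and none of them can follow all $m$ initial jobs. So on $m$ machines the initial jobs must not all be together.
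- Append the jobs $(3^{-i},3^{-i})$ for $i=1,\ldots,m-1$. Each is blocked by all earlier jobs. So on $m$ machines the initial jobs must all be together.

Both instances have optimum $m$. An online algorithm at speed $s$ exceeds it on one of them.

### 3.2. Hardness for Smaller Speeds

We now show that knowing the whole instance does not help a polynomial-time algorithm.

**Theorem 2.** *Fix an integer $k\ge1$ and a constant $s$ with $1\le s<1+1/k$. Given a $k$-small instance $I$ and an integer $m$, it is NP-hard to distinguish $OPT(I)\le m$ from $OPT_s(I)>m$.*

We reduce from an intermediate problem. A *layered program* consists of layers $1,\ldots,T$, each a left-to-right list of gates with ordered inputs and outputs. For every $t<T$, *wires* join the outputs of layer $t$ one-to-one, in left-to-right order, to the inputs of layer $t+1$. Layer 1 has no inputs and layer $T$ has no outputs. The program is *satisfiable* if its wires can be labelled 0 and 1 so that each gate obeys its rule.

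| Gate | Inputs | Outputs | Rule |
|---|---|---|---|
| FAN$_r$, $r\in\{0,1,2\}$ | 1 | $r$ | if the input is 1, all outputs are 1 |
| AND | 2 | 1 | if both inputs are 1, the output is 1 |
| TEST | 1 | 0 | the input is 0 |
| GUESS | 0 | 2 | at least one output is 1 |

**Lemma 2.** *Deciding whether a layered program is satisfiable is NP-hard.*

*Proof.* Building on Lichtenstein [8], de Berg and Khosravi [2] proved that *planar monotone rectilinear 3-SAT* is NP-complete. In this problem, each clause has at most three literals, which are all positive or all negative. The formula comes with a crossing-free drawing. The variables $x_1,x_2,\ldots$ are disjoint segments of a horizontal line, in this order. Positive clauses lie above the line, negative clauses lie below it, and each occurrence of a variable in a clause is a vertical segment joining the two.

List the positive occurrences from left to right. They are sorted by variable, and by planarity no two clauses $c\ne c'$ appear in the pattern $c,c',c,c'$. The same holds for the negative occurrences.

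We build the program one gate at a time. Each gate gets its own layer, in which all other wires pass through FAN$_1$ gates. The label 1 stands for "false". Between variables, the current wires form a left stack and a right stack whose tops face each other. The left stack has one wire for each positive clause that has been started but not finished. The right stack does the same for negative clauses.

For each variable $x_i$ in turn, insert a GUESS gate between the stacks. Its left output represents $x_i$ and its right output represents $\neg x_i$. Treat each positive occurrence of $x_i$, in list order, as follows.

1. Apply FAN$_2$ to the wire of $x_i$. The right copy continues to represent $x_i$.
2. If this is the first occurrence in its clause, the left copy becomes the wire of that clause, on top of the left stack. Otherwise the wire of the clause is already on top, because the pattern $c,c',c,c'$ is excluded. In that case, merge it with the left copy by an AND gate.
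3. If this is the last occurrence in its clause, end the wire of the clause with a TEST gate.

Treat the negative occurrences in the mirrored way. Then end both literal wires with FAN$_0$ gates. The resulting program has polynomial size.

Given a satisfying assignment, label the GUESS outputs of the false literals 1 and the others 0, and evaluate FAN and AND exactly. Every TEST then receives 0.

Conversely, take a labelling that obeys all rules, and set $x_i$ to true exactly when the left output of its GUESS gate is 0. From the TEST of any clause, we can follow wires labelled 0 back to the GUESS output of a literal of that clause. A positive literal reached in this way is true by definition. A negative one is true because the other output of its gate is 1. ∎

*Proof of Theorem 2.* Fix rationals $s\in(1,1+1/k)$ and $\eta\in(0,1/k]$. From a layered program we construct a $k$-small instance $I$ and an integer $m$ such that
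$$\text{satisfiable}\ \Rightarrow\ OPT_{1+\eta}(I)\le m,\qquad\quad OPT_s(I)\le m\ \Rightarrow\ \text{satisfiable}.\tag{1}$$
This suffices. To obtain the theorem for a speed $s_0<1+1/k$, choose $s$ and $\eta$ with $s_0(1+\eta)\le s$, and multiply all deadlines by $1+\eta$.

Choose an integer $b\ge4k$ so large that $\mu=1/b$ satisfies the first of the inequalities
$$s(k+2\mu)<k+1,\qquad s(k-1+2\mu)<k,\qquad s(1+2\mu)<2.\tag{2}$$
The other two follow because $s\ge1$. Let $K=2b+2$, and let $R_i$ denote the job $(\mu^i,k\mu^i)$. Every earlier job of size at least $\mu^{i-1}$ blocks $R_i$.

**Gadgets.** Each gate is represented by a *gadget*, which is a sequence of three kinds of items:

- *ordinary jobs* $(p,d)$;
- one *input job* $\star$ per input, of size 1 and, for now, without a deadline;
- one *probe* $\langle\theta\rangle$ per output.

A probe is not a job. It marks a position at which the loads are compared with the *threshold* $\theta$. The first three gadgets are
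$$
\begin{array}{ll}
\text{FAN}_r: & \star,\ R_1,\ldots,R_{K-1},\ \text{followed by $r$ probes }\langle\mu^K\rangle;\\
\text{AND}: & \star,\ \star,\ (\mu,1+\mu),\ R_2,\ldots,R_{K-1},\ \langle\mu^K\rangle;\\
\text{TEST}: & \star,\ R_1,\ldots,R_K.
\end{array}
$$

The GUESS gadget is based on the choice in Example 1, between keeping small jobs together and spreading them. The difficulty is that a unit-speed schedule has to spread them over many machines, while a faster one may need only two. The gadget must therefore tolerate a wide spread and still detect a narrow one. Put $A_0=R_2$, and for $i=1,\ldots,b$ put
$$A_i=R_{3i},\quad B_i=R_{3i+1},\quad A_i'=(\mu^{3i+1},\,2\mu^{3i}),\quad B_i'=(\mu^{3i+2},\,(1+2\mu)\mu^{3i+1}).$$
These *lettered* jobs have total size at most $2\mu^2/(1-\mu)\le\mu$. The GUESS gadget is the following sequence:

1. the jobs $A_0,A_1,B_1,\ldots,A_b,B_b$;
2. $b$ jobs $(\mu,2)$, called *grains*;
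3. the jobs $A_1',B_1',\ldots,A_b',B_b'$;
4. the first probe $\langle\mu^{3b+3}\rangle$;
5. $kK-1$ jobs $(1,k+2\mu)$, called *large* jobs;
6. the second probe $\langle k-1+2\mu\rangle$.

Every ordinary job in these gadgets satisfies $p\le d/k$.

**Claim 1.** *Label the inputs and outputs of a gate, and delete from its gadget the input jobs labelled 0. Consider schedules of the remaining jobs on $K$ machines.*

*(a) If the labels obey the rule of the gate, there is a 1-feasible schedule in which, at each probe $\langle\theta\rangle$ labelled 0, some machine has load at most $\theta$.*

*(b) If there is an $s$-feasible schedule in which, at each probe $\langle\theta\rangle$ labelled 0, some machine has load at most $s\theta$, then the labels obey the rule.*

*Proof.* In the first three gadgets, each $R_i$ is blocked by all earlier jobs and so needs an empty machine. At a probe, a machine has load at most $s\mu^K$ only if it is empty. For FAN, all jobs fit on separate machines, and a machine remains empty exactly when the input job is deleted. For TEST, the jobs fit exactly when the input job is deleted. For AND, the jobs before $R_2$ fit on one machine at unit speed if at most one input job is present. If both are present, these jobs fit on two machines at unit speed, and they need two at speed $s$ because $s(1+\mu)<2$. This proves both parts for these gates.

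For part (a) of GUESS, put the $2b+1=K-1$ jobs of item 1 on separate machines. Name each of these machines after its job, and call the remaining machine the *spare*.

***Case (I):*** the second output is 1. Put all grains on machine $A_0$, each $A_i'$ on machine $A_i$, and each $B_i'$ on machine $B_i$. These jobs meet their deadlines, and the spare is empty at the first probe. At that point machine $A_0$ has load at most $1+\mu$ and the others have load at most $\mu$. Give $k-1$ large jobs to machine $A_0$ and $k$ to every other machine. They all finish by time $k+\mu$.

***Case (II):*** the second output is 0, so the first is 1. Put one grain on each of the machines $A_1,\ldots,A_b$. Put both $A_i'$ and $B_i'$ on machine $B_{i+1}$ if $i<b$, and on the spare if $i=b$. They meet their deadlines, since they finish by time
$$\mu^{3i+4}+\mu^{3i+1}+\mu^{3i+2}\le(1+2\mu)\mu^{3i+1}\le2\mu^{3i}.$$
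All loads are now at most $2\mu$. Give $k-1$ large jobs to one machine and $k$ to every other. All deadlines are met, and the former machine has load at most $k-1+2\mu$ at the second probe.

For part (b), take an $s$-feasible schedule as in the statement, and suppose that the first output is 0. The jobs of item 1 occupy distinct machines, which we name as before. Every job has size at least $\mu^{3b+2}>s\mu^{3b+3}$, so the spare is empty at the first probe.

A lettered job of index $h<i$ has size at least $\mu^{3i-1}\ge4\mu^{3i}$. It therefore blocks $A_i'$ and $B_i'$. So does every grain.

We show for $i=b,b-1,\ldots,1$ that $A_i'$ is on machine $A_i$ and $B_i'$ is on machine $B_i$. These two jobs cannot use a machine of index $h<i$, whose first job blocks them. They cannot use a machine of index $h>i$ either, since by induction it carries $A_h'$ or $B_h'$, which they block. Only machines $A_i$ and $B_i$ remain. Job $A_i$ blocks $B_i'$, so $B_i'$ is on machine $B_i$. If $A_i'$ were there too, then $B_i'$ would finish after time $2\mu^{3i+1}$, which by (2) exceeds $s$ times its deadline. Thus $A_i'$ is on machine $A_i$.

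Each machine of index at least 1 now carries a job that the grains block. Hence all grains are on machine $A_0$, whose load at the first probe is at least 1. By (2), this machine takes at most $k-1$ large jobs and every other machine takes at most $k$. There are $kK-1$ large jobs, so all these bounds are attained. At the second probe, every load is therefore at least $k>s(k-1+2\mu)$. The second output must be 1. ∎

**The instance.** Let $m=KT$. For each layer, form a sequence consisting of an *opening* gadget $R_1,\ldots,R_K$, the gadgets of its gates from left to right, and a *closing* gadget $R_1,\ldots,R_K$. Give the gadgets *ranks* $1,2,\ldots$, going through the layers in the order $T,T-1,\ldots,1$ and through each layer from left to right. A job has the rank and the layer of its gadget.

Choose constants $0<\alpha\le\beta$ such that $[\alpha,\beta]$ contains every size, deadline and threshold listed above, and also the total size of every gadget. Fix an integer $\Lambda\ge2\beta/(\eta\alpha)$. Multiply all sizes, ordinary deadlines and thresholds in the gadget of rank $e$ by $\Lambda^e$, and call the results the *numbers of rank $e$*. Since $2\beta\Lambda^{e-1}\le\eta\alpha\Lambda^e$, we have the following separation property.

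> **(S)** If $z$ is a number of rank $e$, then all jobs of smaller rank together have size at most $\eta z$, and every number of smaller rank is at most $\eta z/2$.

Each wire joins a probe of some layer $t$ to an input job of layer $t+1$. Let the deadline of this input job be the threshold of that probe. By (S), the instance is $k$-small.

The fixed order begins with the opening gadgets of layers $1,\ldots,T$ and ends with the closing gadgets of layers $1,\ldots,T$. In between, we merge the gate gadgets of all layers so that each layer keeps its own order and each input job takes the position of its probe. To do so, suppose that layers $1,\ldots,t$ have been merged. Replace the probes of layer $t$ by their input jobs. These appear in the correct order, because wires preserve the left-to-right order. Then insert the other items of layer $t+1$ consistently with the order of that layer.

With $N$ gadgets, the instance has $O(N)$ jobs and its numbers have $O(N)$ bits. The next two claims establish (1).

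**Claim 2.** *If the program is satisfiable, then $OPT_{1+\eta}(I)\le m$.*

*Proof.* Take a labelling that obeys all rules, and reserve a set $M_t$ of $K$ machines for layer $t$. Put one opening job and one closing job of layer $t$ on each machine of $M_t$. Schedule every gate gadget of the layer on $M_t$ as in Claim 1(a). An input job of layer $t+1$ that is labelled 0 goes to the machine of $M_t$ that Claim 1(a) provides for its probe.

Consider an ordinary job of rank $e$. The jobs before it on its machine belong to its own gadget or have smaller rank. Its own gadget contributes at most its deadline to its completion time. By (S), the other jobs contribute at most $\eta$ times its deadline.

Now consider an input job with deadline $\theta$, whose probe has rank $e$. If it is labelled 0, the gadget of rank $e$ contributes at most $\theta$ to its completion time. All other contributions, including its own size, have smaller rank and add at most $\eta\theta$. If it is labelled 1, all jobs on its machine have rank below $e$, so it finishes by time $\eta\theta$. ∎

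**Claim 3.** *If $OPT_s(I)\le m$, then the program is satisfiable.*

*Proof.* Take an $s$-feasible schedule on $m$ machines. By (S), a job of rank $e$ blocks every later job whose deadline is a number of smaller rank. Together with the definition of the $R_i$, this shows that each opening job blocks all later opening jobs, and likewise for closing jobs. So each machine has exactly one opening job and exactly one closing job. Let $M_t$ be the set of the $K$ machines whose opening job belongs to layer $t$.

For every $t$, the closing jobs of layers $t,\ldots,T$ are blocked by the opening jobs of layers $1,\ldots,t-1$. By counting, they occupy exactly the machines of $M_t\cup\dots\cup M_T$. Hence the closing jobs of layer $t$ occupy exactly $M_t$.

A job of a gate gadget in layer $t$ blocks the closing jobs of layers $t+1,\ldots,T$, so it lies on $M_1\cup\dots\cup M_t$. If it is ordinary, it is blocked by the opening jobs of layers $1,\ldots,t-1$, and so it lies on $M_t$. If it is an input job, its deadline comes from layer $t-1$, and in the same way it lies on $M_{t-1}\cup M_t$. Label its wire 0 if it lies on $M_{t-1}$, and 1 if it lies on $M_t$.

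Fix a gate in layer $t$, and restrict the schedule to the jobs of its gadget that lie on $M_t$. Up to scaling, this is an $s$-feasible schedule on $K$ machines of the gadget without its input jobs labelled 0. Suppose that a probe of this gadget, with scaled threshold $\theta$, is labelled 0. Then the input job at its position lies on a machine of $M_t$ and finishes by time $s\theta$. In the restricted schedule, that machine has load at most $s\theta$ at the probe. By Claim 1(b), the gate obeys its rule. ∎

Together with Lemma 2, this proves Theorem 2. ∎

The two theorems also settle the version in which the number of machines is given and the speed is minimized. Its objective is the maximum weighted completion time with weights $1/d_j$.

**Corollary 1.** *For minimizing $\max_j C_j/d_j$ under a fixed order, with the number $m$ of machines part of the input, there is a polynomial-time 2-approximation. Unless P = NP, there is none with a smaller constant ratio.*

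*Proof.* The lower bound is Theorem 2 with $k=1$. For the algorithm, make the data integral and let $\sigma$ be the optimal value. Say that $s\ge0$ *succeeds* if first-fit at speed $s$ places all jobs on $m$ machines. Theorem 1, applied with deadlines $\sigma d_j$, shows that every $s\ge2\sigma$ succeeds.

Bisect the interval $[0,\sum_jp_j]$, keeping a failing left end and a succeeding right end, until its length is below $1/d_{\max}^2$. The right end gives a schedule of value $v<2\sigma+1/d_{\max}^2$. Both $v$ and $2\sigma$ are fractions with denominator at most $d_{\max}$, so $v\le2\sigma$. ∎

### 3.3. Other Cases

Two further theorems describe the reach of the lower bound. Both are proved in Appendix A. The first shows that it survives a substantial number of additional machines.

**Theorem 3.** *Fix $k$ and $s$ as in Theorem 2, and fix $\delta\in(0,1)$. For $k$-small instances, it is NP-hard to distinguish $OPT(I)\le m$ from $OPT_s(I)>m+m^{1-\delta}$.*

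The second concerns the range $\Delta=d_{\max}/d_{\min}$ of the deadlines, which is exponential in our reduction.

**Theorem 4.** *Given $I$, $m$ and $\varepsilon\in(0,1)$, one can either find a $(1+\varepsilon)$-feasible schedule on $m$ machines or correctly report that $OPT(I)>m$, in time $2^{O(\varepsilon^{-4}\log^3(2n\Delta))}$ times a polynomial in the input length.*

For fixed $\varepsilon$ and $\Delta\le2^{\operatorname{polylog}n}$, this time is quasi-polynomial. So Theorem 2 cannot hold for such instances at any constant speed $s>1$, unless all of NP can be solved in quasi-polynomial time.

## 4. Conclusion

Assuming P ≠ NP, a polynomial-time algorithm needs machines of speed exactly 2 to match the optimal number of machines under a fixed order, and of speed exactly $1+1/k$ on $k$-small instances. By this measure first-fit is best possible among all polynomial-time algorithms, although it sees only one job at a time.

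We leave three questions open. Can some speed below 2 be achieved in polynomial time with $(1+\varepsilon)OPT$ machines, with the speed independent of $\varepsilon$? Can the running time in Theorem 4 be made polynomial for fixed $\varepsilon$ and polynomially bounded $\Delta$? Is the speed $1+\rho$ in Theorem 1 best possible when $1/\rho$ is not an integer?

## Appendix A. Other Cases

### A.1. Additional Machines

*Proof of Theorem 3.* Take an instance $I_0$ with machine bound $m_0\ge2$ from Theorem 2. Let $r=m_0^{\lceil1/\delta\rceil}$ and $\Gamma=\lceil2d_{\max}/p_{\min}\rceil$. Form $I$ by concatenating $r$ copies of $I_0$, with copy $i$ scaled by $\Gamma^{r-i}$. This takes polynomial time and preserves $k$-smallness.

Every job blocks all jobs of later copies, so $OPT(I)=r\,OPT(I_0)$ and $OPT_s(I)=r\,OPT_s(I_0)$. With $m=rm_0$, the two cases of Theorem 2 become $OPT(I)\le m$ and $OPT_s(I)\ge m+r$. Since $m^\delta>m_0$, we have $r>m^{1-\delta}$. ∎

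### A.2. Deadlines of Limited Range

We use dynamic programming over rounded loads. Rounding after every job would accumulate too much error, so we show that it suffices to leave a few loads unrounded at any time. The argument uses three familiar ideas: an earliest-deadline exchange, an excess of one job per machine as in [7], and the halving argument behind heavy-path decompositions [11].

*Proof of Theorem 4.* We may assume that $m\le n$ and $d_{\min}=1$. It suffices to achieve speed $1+7\varepsilon$ when $1/\varepsilon\ge10$ is an integer. Let $p_j'$ be $p_j$ rounded up to a multiple of $u=\varepsilon^4/n$.

The *grid* consists of the multiples of $\varepsilon^4$ in $[0,1]$ and, for each integer $a\ge0$, the multiples of $2^a\varepsilon^4$ in $[2^a,2^{a+1}]$. Rounding a value $y$ up to the grid adds at most $\varepsilon^4\max\{1,y\}$. Put
$$H=1+\lceil\log_{1+\varepsilon}\Delta\rceil,\qquad F=H(1+\lfloor\log_2n\rfloor).$$

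A *profile* is a multiset of $m$ multiples of $u$ in $[0,4\Delta]$, at most $F$ of which lie off the grid. A *step* for job $j$ picks an entry $y$ with $y+p_j'\le(1+7\varepsilon)d_j$, replaces it by $y+p_j'$, and optionally rounds the new entry up to the grid. The result must again be a profile.

The algorithm searches for steps for jobs $1,\ldots,n$ in turn, starting from the all-zero profile. The entries are upper bounds on the true loads, so any such sequence gives a $(1+7\varepsilon)$-feasible schedule. The number of profiles is at most
$$(n+1)^{O(\varepsilon^{-4}\log(2\Delta))}\,(4\Delta/u+2)^F=2^{O(\varepsilon^{-4}\log^3(2n\Delta))},$$
which gives the running time. It remains to show that a sequence of steps exists if there is a 1-feasible schedule $\tau^*$ on $m$ machines.

Let $x_c=(1+\varepsilon)^c$. The *class* of job $j$ is the least integer $c\ge0$ such that $j$ completes by time $x_c$ in $\tau^*$. Then $x_c\le(1+\varepsilon)d_j$, and there are at most $H$ classes. A job of class $c$ is *light* if $p_j\le\varepsilon^2x_c$. In each class, a machine has at most $\varepsilon^{-2}$ jobs that are not light.

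We obtain a schedule $\tau$ by reassigning the light jobs of each class $c$ separately. For each machine $i$ that has such jobs in $\tau^*$, let $f_i$ and $g_i$ be the first and the last of them, and let $v_i$ be their total size. Go through the light jobs of class $c$ in order. Machine $i$ is *available* for job $j$ if $f_i\le j\le g_i$ and it has so far received less than $v_i$ of these jobs by size. Assign $j$ to the available machine with the smallest $g_i$.

**Claim 4.** *Some machine is always available. Moreover, no four light jobs of one class are assigned, in order, to machines $i,i',i,i'$ with $i\ne i'$.*

*Proof.* We maintain a fractional assignment of the jobs that have not yet been handled. In it, machine $i$ holds only parts of jobs in $[f_i,g_i]$. Their total size is at most the unused part of $v_i$, taken as zero once $v_i$ has been reached. Initially, $\tau^*$ is such an assignment.

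Any machine that holds part of the next job $j$ is available. Let $i$ be the machine chosen for $j$. While another machine $i'$ holds part of $j$ and $i$ holds part of a later job $h$, exchange the largest possible equal amounts of the two. This is allowed because $f_{i'}\le j<h\le g_i<g_{i'}$. Eventually $j$ lies entirely on $i$, or $i$ holds no part of a later job. In both cases, deleting $j$ restores the invariant.

If the pattern $i,i',i,i'$ occurred, both machines would be available for both middle jobs. The rule would then give $g_{i'}<g_i$ and $g_i<g_{i'}$. ∎

Compared with $\tau^*$, each machine gains at most $\varepsilon^2x_c$ in total size from class $c$. Its light jobs of that class stay within $[f_i,g_i]$, so the classes along each machine are still non-decreasing.

Let $j_1<\dots<j_r$ be the light jobs of one class on one machine in $\tau$. Call $[j_1,j_r)$ their *span*, and call $[j_a,j_{a+1})$ the *gap* opened by $j_a$. A gap is *short* if its length is at most half that of the span. At most one gap of a span is not short. We take steps according to $\tau$, and round after every job except the light jobs that open a short gap.

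**Claim 5.** *After every step, at most $F$ entries lie off the grid.*

*Proof.* If the entry of a machine is off the grid after job $j$, then $j$ lies in a short gap of that machine. Consider two such gaps of the same class on different machines. Both spans contain $j$. By Claim 4, the span that starts later lies inside a gap of the other span, and this must be the short gap containing $j$. Ordered by their starting points, these spans therefore at least halve in length each time. Their lengths lie between 1 and $n$, so each class accounts for at most $1+\lfloor\log_2n\rfloor$ entries. ∎

Each machine is rounded at most $\varepsilon^{-2}+2$ times per class. We show by induction over the steps that an entry is at most $(1+5\varepsilon)x_c$ after it receives a job of class $c$, both before and after rounding. Given this bound before a rounding in class $a$, the rounding adds at most $2\varepsilon^4x_a$. The jobs of classes up to $c$ on one machine of $\tau^*$ have total size at most $x_c$, and replacing $p_j$ by $p_j'$ adds at most $\varepsilon^4$ in total. Hence the entry is at most
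$$x_c+\varepsilon^4+\sum_{a\le c}\Bigl(\varepsilon^2+2\varepsilon^4(\varepsilon^{-2}+2)\Bigr)x_a\ \le\ \bigl(1+\varepsilon^4+4\varepsilon(1+\varepsilon)\bigr)x_c\ \le\ (1+5\varepsilon)x_c.$$
For a job $j$ of class $c$, this is at most $(1+5\varepsilon)(1+\varepsilon)d_j\le(1+7\varepsilon)d_j\le4\Delta$. Together with Claim 5, this shows that all steps are allowed. ∎
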